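# Meta-Learning with an Edge-of-Stability Scheduler: A Sharp Threshold for Linearized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A task scheduler keeps $B$ of the $N$ random tasks offered in each meta-training iteration. We determine how much this choice can achieve for linearized meta-models with squared loss, a fixed stable learning rate $\eta$, and a fixed ratio $q=B/N<1$. Let $\beta_q$ be the largest Hessian eigenvalue obtainable by keeping a fraction $q$ of the tasks.

If $\eta\beta_q<2$ and $B$ is at least logarithmic in the horizon, even the best schedule in hindsight needs $\Omega(\epsilon t)$ iterations to improve by $\epsilon$ on the error of $t$ full-gradient iterations. If $\eta\beta_q>2$, an online scheduler that knows the task distribution comes within $\epsilon$ of that error in $O(\log(t/\epsilon))$ iterations. This requires a kernel bounded below by a positive constant, and a batch size exceeding an effective dimension by logarithmic and accuracy-dependent factors. When $\eta$ is also below half the stability limit, selection alone can steer the model close to any function in its class, even one that contradicts the training labels. The speedup requires raising the loss, and for eigenfunction labels we find the optimal trade-off between peak loss and training time.

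## 1 Introduction

Meta-learning algorithms such as MAML [2] usually sample training tasks uniformly. Task schedulers instead inspect a pool of candidates and train on part of it [3]. Qi et al. [1] argue that existing schedulers are held back by greedy decisions, and they add an exploration module. They measure regret against the best meta-model reachable from the observed pools.

Their bound is proved for learning rates so small that all schedules stay near the initialization. It leaves the motivating questions open. *How much better than uniform sampling is the best schedule? Must a scheduler give up immediate reward to find it?*

One might expect only constant-factor gains, since selection raises a task's frequency by at most $N/B$. In the linearized setting, we show that the answer depends on whether the *sharpest available batch* is stable.

The gradient of an example is its residual times its feature vector, so the influence of selection is proportional to the residuals. With access to unstable batches, a scheduler can grow an oscillation that enlarges all residuals geometrically. Small changes in task frequencies then move the model far along flat directions. The main difficulty is to remove the oscillation afterwards, because every batch adds noise proportional to its amplitude.

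Our contributions, for linearized models with squared loss, are as follows.

- **[Proposed Framework]** We construct SWING (**S**cheduler **W**ith **IN**duced **G**rowth). It only accepts or rejects tasks. The learning rate, batch size and labels never change.
- **[Sharp Threshold]** For $\eta\beta_q>2$, positive kernels and sufficiently large batches, SWING compresses $t$ iterations into $O(\log t)$ at fixed accuracy. No source condition or realizability is needed. Below half the stability limit, it also reaches arbitrary targets. For $\eta\beta_q<2$ and at least logarithmic batches, both abilities are lost, even in hindsight.
- **[Necessity of Exploration]** For every pool size, an online scheduler's progress is bounded by the residuals it has accumulated. For eigenfunction labels, SWING matches this bound up to constants and an unavoidable logarithmic term. At the horizon where SWING succeeds on such labels, a greedy scheduler with exact rewards has constant regret.

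## 2 Related Works

**Task Scheduling and Data Selection.** The pool model and the regret come from [1]. Zhai et al. [4] show that broad classes of reweighting schemes with small learning rates lead linear and wide models to the usual interpolator. Zhang and Du [5] argue that bounded static reweighting cannot improve spectral decay. They obtain polynomial acceleration from an idealized oracle that rescales eigenmodes by growing factors, which they do not realize as a selection rule.

Iterative machine teaching [6] obtains fast rates from a teacher who knows the target, most strongly when examples can be synthesized or rescaled. Lessard et al. [7] treat teaching with synthesized examples as time-optimal control, and find numerically that circuitous paths can be far faster than greedy ones. Optimal control is also used for data selection in [8, 9]. To our knowledge, these works give neither the threshold nor an exponential speedup from keeping a constant fraction of random pools.

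**Instability and Control.** The value $2/\eta$ governs the catapult and edge-of-stability phenomena [10, 11], including their batch-dependent and example-dependent forms [12, 13]. Oymak [14] obtains logarithmic dependence on the condition number for bimodal spectra by varying the learning rate.

Our construction follows the spirit of Coron's return method [15], in which a system travels to a region where it is easier to control and then comes back. Dividing a desired input by a nonvanishing state is a standard device in multiplicative control [16]. Our noise decomposition uses ridge leverage, as in kernel quadrature [17].

## 3 Problem Definition and Learning Objective

A task $\mathcal T\sim\mathcal P$ has a context $S$, consisting of its identity and support set. It also has $n$ query examples $z_1,\dots,z_n$, which are i.i.d. given $S$. Each example records its context and has marginal law $\nu$. Integrals, inner products and norms of functions refer to $\nu$, while $\|\cdot\|_\infty$ is the pointwise supremum.

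An example has a feature $\phi(z)$ in a separable Hilbert space and a label $y(z)$, with $\|\phi(z)\|\le1$ and $|y(z)|\le1$. Labels may be noisy. The adapted prediction and the loss are
$$f_\theta(z)=\langle\theta,\phi(z)\rangle,\qquad \mathcal L(\theta)=\tfrac12\|f_\theta-y\|^2 .$$
Appendix A explains how MAML fits this form. Define
$$\kappa(z,z')=\langle\phi(z),\phi(z')\rangle,\qquad Gg=\int\kappa(\cdot,z)g(z)\,d\nu(z),\qquad H=\int\phi\otimes\phi\,d\nu .$$
Then $Gf_\theta=f_{H\theta}$ and $\|Gg\|_\infty\le\int|g|$. Put $\beta=\|H\|=\|G\|$. **Throughout, $\eta\beta<2$**, so full-gradient training is stable.

**Meta-training Process.** Start at $\theta_0=0$, and write $f_k=f_{\theta_k}$ and $r_k=f_k-y$. Iteration $k$ offers $N$ fresh i.i.d. tasks. The scheduler picks a batch $\Omega_k$ of $B=qN$ of them, and
$$\theta_{k+1}=\theta_k-\frac{\eta}{Bn}\sum_{z\in\Omega_k}r_k(z)\phi(z),\tag{1}$$
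where the sum is over the query examples of the batch. An *online* scheduler does not see future pools. It may stop between iterations.

**Evaluating Batch Sharpness.** Let $H_{\mathcal T}=\frac1n\sum_i\phi(z_i)\otimes\phi(z_i)$, and define
$$\beta_q=\sup\big\{\|\mathbb E[W(\mathcal T)H_{\mathcal T}]\|:\ 0\le W\le1/q,\ \mathbb EW=1\big\}.$$
Except in a degenerate case, $\beta_q>\beta$ for every $q<1$ (Appendix A). Stable learning rates therefore exist on both sides of $2/\beta_q$. The effective dimension is
$$D(\alpha)=\sup_z\langle\phi(z),(H+\alpha)^{-1}\phi(z)\rangle\le1/\alpha .$$
It is nonincreasing, and $D(x\alpha)\le D(\alpha)/x$ for $0<x\le1$.

**Learning Objective.** Let $\mathcal W_K$ be the set of parameters reachable from the first $K$ pools. As in [1], the regret is $\mathcal L(\theta_K)-\min_{\mathcal W_K}\mathcal L$.

Let $\bar y$ be the projection of $y$ onto the closure of the range of $G$. The *error* is $e(f)=\|f-\bar y\|$, so the excess loss is $e^2/2$. A full-gradient iteration is $\Gamma f=f-\eta G(f-y)$. The error after $t$ such iterations is the nonincreasing function
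$$U(t)=e(\Gamma^t0)=\|(I-\eta G)^t\bar y\| .$$
Uniform sampling has $\mathbb Ef_t=\Gamma^t0$. By Jensen's inequality, its expected error is at least $U(t)$ for every batch size.

Our construction needs one further condition.

**Assumption 3.1 (Positivity).** *There is $\kappa_0>0$ with $\kappa(z,z')\ge\kappa_0$ for all $z,z'$.*

## 4 Proposed Framework: SWING

In this section, Assumption 3.1 holds, $\|y\|>0$ and $\eta\beta_q>2$. The constants $c,C$ and those in $O(\cdot)$ depend only on $\kappa_0,q,n$ and on positive lower bounds for $\|y\|$, $2-\eta\beta$ and $\eta\beta_q-2$. They do not depend on the dimension or on the small eigenvalues. Since $\kappa_0\le\beta\le\beta_q\le1$, we have $2<\eta<2/\kappa_0$.

The scheduler knows $\mathcal P$. It is given an accuracy $\epsilon\in(0,\frac12]$ and a target $Gh$, where $\|h\|_\infty\le R$ and $R\ge2$. Such targets are dense in the closure of the model class. Set
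$$\sigma=1+\|Gh\|_\infty,\qquad\alpha=\epsilon/R,\qquad\ell=\log(1/\alpha).$$
A parameter $A\in[\sigma,2R]$ limits how large the residual may become.

**Section Outline.** We construct a family of task distributions (Subsec. 4.1) and an exact move between their oscillations (Subsec. 4.2). We then handle sampling noise (Subsec. 4.3) and assemble the scheduler (Subsec. 4.4). The lemmas are proved in Appendix C.2.

### 4.1 Formulating Task Weights

A task density $W$ induces an example density $w$, defined by $\mathbb E[W\frac1n\sum_iF(z_i)]=\int wF$ for bounded $F$. Fix a constant
$$0<\gamma\le\min\{\kappa_0,\ \tfrac12,\ 2-\eta\beta,\ \tfrac14(\eta\beta_q-2)\}.$$
Choose a density $W^*\le1/q$ with $\eta\|\mathbb E[W^*H_{\mathcal T}]\|\ge2+2\gamma$. For $s\in[0,1]$, let $W_s=1-s+sW^*$. It induces a density $w_s$ with $1-s\le w_s\le1/q$.

Let $\lambda_s$ be the top eigenvalue of $H_s=\int w_s\,\phi\otimes\phi$, with unit eigenvector $v_s$. Define
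$$p_s=f_{v_s},\qquad g_s=w_sp_s/\lambda_s .$$

**Lemma 4.1.** *We have $\kappa_0\le\lambda_s\le1$, and all other eigenvalues of $H_s$ are at most $(1-\kappa_0)\lambda_s$. For a suitable sign of $v_s$,*
$$\kappa_0\le p_s\le1,\qquad Gg_s=p_s,\qquad\textstyle\int g_s\ge1 .$$
*Moreover, $|\lambda_s-\lambda_{s'}|\le|s-s'|$ and $\|g_s-g_{s'}\|_\infty\le C|s-s'|$.*

Let $s_+$ be the first point with $\eta\lambda_s=2+\gamma$, and let $s_-$ be the last earlier point with $\eta\lambda_s=2-\gamma$. By the lemma, $1-s_+\ge\gamma/\eta$.

Put $c_0=(1-s_+)(1-q)/(4n)$. Call $w$ *admissible* if $\int w=1$ and $\|w-w_s\|_\infty\le c_0$ for some $s\le s_+$.

**Lemma 4.2.** *Every admissible $w$ is induced by a task density $W\le1/q$ with the following property. An accept/reject rule on the pool fails with probability at most $\exp(-cB)$, and otherwise returns $B$ i.i.d. tasks from $W\mathcal P$.*

### 4.2 Moving the Oscillation

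In expectation, a batch with density $w$ maps the residual $r$ to $r-\eta G(wr)$. Suppose $r=ap_s+b$, where the amplitude $|a|$ is large. Given a new index $s'$ and a function $\zeta$, a *move* uses
$$w=\frac{ag_s-a'g_{s'}+\zeta}{\eta r},\qquad\text{with $a'$ chosen so that }\textstyle\int w=1.\tag{2}$$
Since $Gg_s=p_s$, we get the exact identity
$$r-\eta G(wr)=a'p_{s'}+b-G\zeta.\tag{3}$$

**Lemma 4.3.** *If $a\neq0$ and $\|b\|_\infty+\|\zeta\|_\infty\le\rho|a|$ with $\rho\le\kappa_0/2$, then*
$$a'/a=(1-\eta\lambda_s)\chi+O(\rho),\qquad\|w-w_s\|_\infty\le C\big(\rho+|1-\eta\lambda_s|\,|s-s'|\big),$$
*where $c\le\chi\le C$, and $\chi=1$ when $s'=s$.*

Fix a small constant $\tau\le1/4$. Let $s_*$ be the largest $s\le s_-$ such that $s=0$ or $\eta\lambda_s=1+\tau$. Thus $1+\tau\le\eta\lambda_s\le2+\gamma$ on $[s_*,s_+]$. Choosing first $\tau$ and then $\rho$ small enough, Lemma 4.3 gives three properties for indices in $[0,s_+]$.

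- **(P1)** A move is admissible if $|s-s'|\le\tau$, or if $s'\le s=s_*$.
- **(P2)** A move from $s\in[s_*,s_+]$ has $c_1\le|a'/a|\le1/c_1$, for a constant $c_1\in(0,1)$.
- **(P3)** Staying at $s_+$ gives $|a'/a|\ge1+\gamma/2$. Staying at $s_-$ gives $|a'/a|\le1-\gamma/2$.

A *walk* joins two indices in $[s_*,s_+]$ by at most $\lceil1/\tau\rceil$ moves of length at most $\tau$. Put $\Lambda=c_1^{-\lceil1/\tau\rceil-1}$ and $M=8\Lambda^2/\rho$.

### 4.3 Correcting Sampling Noise

SWING tracks a bounded approximation $\tilde r_k$ of $r_k$, starting from $\tilde r_0=-y$. After drawing a batch with density $w$, it computes
$$\xi_k=\eta\int w\tilde r_k\phi-\frac\eta{Bn}\sum_{z\in\Omega_k}\tilde r_k(z)\phi(z),\qquad\hat u_k=f_{(H+\alpha)^{-1}\xi_k}.$$
For a small constant $\delta$, let $Z_k=\{|\hat u_k|>\delta\|\tilde r_k\|_\infty\}$, and set
$$u_k=\hat u_k\mathbf 1_{Z_k^c},\qquad d_k=\alpha u_k+G(\hat u_k\mathbf 1_{Z_k}),$$
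$$\tilde r_{k+1}=\tilde r_k-\eta G(w\tilde r_k)+Gu_k+d_k.\tag{4}$$
The next move cancels $Gu_k$. The remainder $d_k$ is small enough to leave uncorrected.

**Lemma 4.4.** *Fix $\delta\in(0,1)$ and $C'>0$, and suppose $B\ge C\ell D(\alpha)$, where $C$ also depends on $\delta$ and $C'$. Consider at most $C'/\alpha$ iterations with admissible densities determined by the past. With probability at least $0.995$, no selection fails and, at every iteration,*
$$\|d_k\|_\infty,\ \|f_{\xi_k}-Gu_k\|\le3\alpha\delta\|\tilde r_k\|_\infty,\qquad\|r_{k+1}-\tilde r_{k+1}\|\le\alpha\delta\sum_{i\le k}\|\tilde r_i\|_\infty .$$

### 4.4 Updating the Scheduler State

The state is a decomposition
$$\tilde r_k=ap_s+b,\qquad b=xGh-y+d+Gu.\tag{5}$$
Here $x\in[0,1]$ is the fraction of the target delivered so far, $d=\sum_{i<k}d_i$, and $u$ is the error awaiting correction. Every move applies (2) to $\tilde r_k$ with
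$$\zeta=u-(x'-x)h,$$
where $x'=x$ unless stated otherwise. By (3) and (4), the state $(a,s,x,d,u)$ becomes $(a',s',x',d+d_k,u_k)$.

**Lemma 4.5 (Ignition).** *There is a fixed sequence of $O(1)$ admissible densities with the following property. For small enough $\delta$, on the event of Lemma 4.4, it keeps $\|\tilde r_k\|_\infty\le C$ and produces a state with*
$$s=s_+,\qquad x=0,\qquad8/\rho\le|a|\le C,\qquad\|u\|_\infty\le\rho|a|/8 .$$

**Algorithm 1: SWING**

1. Ignite as in Lemma 4.5.
2. **repeat**
3. &emsp;Walk to $s_+$, and stay until $|a|\ge MA$.
4. &emsp;Stay for one more move, with $x'=\min\{1,x+A/R\}$.
5. &emsp;Walk to $s_-$, and stay until $|a|\le MA$.
6. **until** $x=1$.
7. Stay until $|a|\le M\sigma$, then walk to $s_*$.
8. Finish in one of two ways.
   - **(a)** Move to $s=0$, then sample uniformly for $j=\lceil C\ell\rceil$ iterations.
   - **(b)** If $\eta\beta<1$, use the two moves in Appendix C.1 that set the amplitude to zero.

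## 5 Theoretical Analysis

All proofs are in Appendix C. We begin above the threshold.

**Theorem 5.1 (Steering).** *Suppose Assumption 3.1 holds, $\|y\|>0$ and $\eta\beta<2<\eta\beta_q$. With the notation of Section 4, let*
$$B\ge C\ell\,\big(D(\epsilon/R)+\sigma^2/\epsilon^2\big).$$
*With probability at least $0.99$, SWING stops after*
$$K\le C\big(\log(R/\epsilon)+R/A\big)$$
*iterations, keeps $\|r_k\|\le CA$ throughout, and satisfies the following.*

*(a) With ending (a), $\|f_K-\Gamma^j(Gh)\|\le\epsilon$.*

*(b) If $\eta\beta<1$, then with ending (b), $\|f_K-Gh\|\le\epsilon$. Here the constants also depend on $1-\eta\beta$.*

The target need not be related to $y$. In case (b), a scheduler that knows a clean model can reach it using tasks whose labels are all corrupted. Taking the target to be a late iterate of ordinary training gives an exponential speedup.

**Corollary 5.2.** *Suppose Assumption 3.1 holds, $\|y\|>0$ and $\eta\beta<2<\eta\beta_q$. There are constants $C_1,C_2$ such that, for $t\ge2$, $\epsilon\in(0,\frac12]$ and $B\ge C_2\epsilon^{-2}D(t^{-3/2})\log(t/\epsilon)$, an online scheduler that knows $\mathcal P$ achieves, with probability at least $0.99$,*
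$$e(f_K)\le U(t)+\epsilon\qquad\text{at}\qquad K=\lceil C_1\log(t/\epsilon)\rceil .$$

The next two theorems do not need positivity. Their constants depend only on $\eta$, $q$ and $2-\eta\beta$, and in Theorem 5.3 also on $2-\eta\beta_q$.

**Theorem 5.3 (Below the threshold).** *Suppose $\eta\beta_q<2$. Fix $K,t\ge1$, and let $B\ge C\log(2K)$. With probability at least $0.99$, every $\theta\in\bigcup_{k\le K}\mathcal W_k$ satisfies*
$$e(f_\theta)\ge U(t)-CK/t .$$
*If $y=f_{\theta^*}$, all these parameters also satisfy $\|\theta-\theta^*\|\le\|\theta^*\|$.*

**Theorem 5.4 (Price of exploration).** *For every batch size and every $t\ge1$, on either side of the threshold:*

*(a) Every online scheduler with a bounded stopping time $K$ satisfies*
$$\mathbb E\big(U(t)-e(f_K)\big)_+\le\frac Ct\,\mathbb E\sum_{k<K}\|r_k\| .$$

*(b) For fixed $K\le B$, the right side is at most $CK/t$ for uniform sampling. The same holds for the greedy scheduler that minimizes $\mathcal L(\theta_{k+1})$ over all batches.*

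*(c) For fixed $K$, with probability at least $0.99$, every $\theta\in\bigcup_{k\le K}\mathcal W_k$ has $e(f_\theta)\ge U(t)-CK(1+\eta)^K/t$.*

The upper and lower bounds meet when the labels lie in one slowly learned direction.

**Corollary 5.5 (Optimal trade-off).** *Suppose Assumption 3.1 holds, $\|y\|\ge\frac12$, and $Gy=\mu y$ with $0<\mu\le c$. Let $B\ge CD(\mu)\log(1/\mu)$. Say that a run succeeds when its error is at most $\frac14$.*

1. *If $\eta\beta_q<2$, then with probability at least $0.99$, no schedule succeeds within $c/\mu$ iterations.*
2. *If $\eta\beta_q>2$ and $A\ge C$, consider online schedulers that, with probability at least $0.9$, succeed within $K$ iterations while keeping $\|r_k\|\le A$. The least possible $K$ is*
$$\Theta\Big(\log\frac1\mu+\frac1{\mu A}\Big).$$
3. *If $\eta\beta_q>2$, there is a horizon $K=\Theta(\log(1/\mu))$ at which greedy scheduling and uniform sampling each have regret at least $1/16$, with probability at least $0.98$.*

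The exponential speedup does not depend on knowing $\mathcal P$, if the pools are large enough.

**Proposition 5.6.** *For every $K$, an online scheduler that uses only $\eta$ and the observed features and labels has regret at most $C^K/\sqrt B$ with probability at least $0.99$. Here $C$ depends only on $\eta$ and $q$. In the setting of Corollary 5.2 with $B\ge(t/\epsilon)^{C_3}$, for a constant $C_3$, it therefore achieves $e(f_K)\le U(t)+2\epsilon$ with probability at least $0.98$.*

## 6 Case Study: Learning a High Frequency

Let $n=1$, let $z$ be uniform on the circle, and take
$$\kappa(z,z')=\frac1{5-4\cos(z-z')}=\sum_{i\in\mathbb Z}\mu_i\cos\big(i(z-z')\big),\qquad\mu_i=\tfrac13\,2^{-|i|}.$$
Then $\kappa_0=1/9$, $\beta=1/3$, and $D(\alpha)=\sum_i\mu_i/(\mu_i+\alpha)=O(\log(1/\alpha))$.

Use $q=1/5$, the ratio in the experiments of [1]. Keeping one arc and testing the constant function gives
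$$1\ge\beta_q\ge\mu_0+2\sum_{i=1}^3\mu_i\Big(\frac{\sin(\pi i/5)}{\pi i/5}\Big)^2>0.74 .$$
Full-gradient training is stable for $\eta<6$, while the scheduling threshold lies in $[2,2.71)$.

Let $y=\cos(iz)$ for large $i$, and let $B$ be a large constant multiple of $i^2$.

- At $\eta=1.9$, with probability at least $0.99$, every schedule needs $\Omega(2^i)$ iterations to reach error $1/4$.
- At $\eta=2.8$, uniform sampling still needs $\Omega(2^i)$ iterations to reach expected error $1/4$. With probability at least $0.99$, SWING needs $O(i)$ iterations and sees $O(i^3)$ tasks in total.

At $\eta=2.8$ we also have $\eta\beta<1$. SWING can therefore approximate $-y$ from examples labelled $y$, in the same time. At $\eta=1.9$ this is impossible at every horizon. All batches are then stable, so $\|\theta-\theta^*\|\le\|\theta^*\|$, which forces $\langle f_\theta,y\rangle=\mu_i\langle\theta,\theta^*\rangle\ge0$.

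## 7 Conclusion

For linearized meta-models with squared loss, positive kernels and sufficiently large batches, the power of task scheduling changes at $\eta\beta_q=2$. Below this point, hindsight cannot remove the cost of flat directions. Above it, online selection reduces that cost to its logarithm. Exploration, in the concrete sense of accepting a much higher loss for a while, is necessary for this gain.

## A Appendix: Additional Discussion on the Assumptions

**Positivity.** Assumption 3.1 holds for Gaussian and Laplace kernels on bounded domains. It also holds for the normalized infinite-width tangent kernel of a two-layer ReLU network on unit inputs with nonnegative coordinates.

Some condition that couples the examples is necessary. If they split into two groups with orthogonal features, (1) decouples. A group with $\eta\|\phi\|^2\le1$ then obeys the argument of Theorem 5.3, however sharp the other group is.

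**MAML.** Consider a linear model with features $\varphi$ of norm at most one. Then $J$ inner steps of size $\eta_1\le1$ act as $\theta\mapsto P_S\theta+v_S$. Here $P_S$ is self-adjoint, $\|P_S\|\le1$ and $\|I-P_S\|\le J\eta_1$. Take $\phi=P_S\varphi$, subtract $\langle v_S,\varphi\rangle$ from the label, and rescale the labels. Equation (1) is then the exact MAML update. A base kernel bounded below by $\kappa_0$ gives an adapted kernel bounded below by $\kappa_0-2J\eta_1$.

**The interval $(2/\beta_q,2/\beta)$ is nonempty.** Suppose $\beta_q=\beta$, and let $v$ be a unit top eigenvector of $H$. For every uniformly small mean-zero $V$, both $1+V$ and $1-V$ are feasible. Hence $\langle v,\mathbb E[VH_{\mathcal T}]v\rangle=0$. So $v$ remains a top eigenvector, and $\mathbb E[VH_{\mathcal T}]v=0$. Equality therefore requires $H_{\mathcal T}v$ to be almost surely constant.

**Linearization error.** Let $F(z;\theta)$ be a differentiable adapted prediction with $F(z;0)=0$. Suppose $\|\nabla F(z;\theta)-\phi(z)\|\le\omega\le1$ for $\|\theta\|\le(1+4\eta)^K$. Train it on the batches chosen for the linear model. Its iterates satisfy $1+\|\theta\|\le(1+4\eta)^k$. Each iteration multiplies the parameter discrepancy by at most $1+\eta$ and adds at most $3\eta\omega(1+4\eta)^k$. The final predictions thus differ by at most $C^K\omega$. In particular, Corollary 5.2 tolerates a linearization error $\omega=(\epsilon/t)^{C}$, at the cost of another $\epsilon$.

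## B Appendix: Limitation

The results do not cover feature learning, bounded losses, or the critical value $\eta\beta_q=2$. The constants are not optimized, and the upper bounds do not cover batches as small as $B=2$. We count training iterations and tasks, and we claim no saving in total computation. SWING needs $W^*$ and solves kernel systems, while Proposition 5.6 uses exhaustive search.

Some dependence of the task budget on dimension is unavoidable. The function $f_K$ lies in the span of the $KNn$ functions $\kappa(\cdot,z)$ supplied by the pools. Among any $d$ orthogonal label functions, one must therefore have $\mathbb E\|f_K-y\|^2\ge(1-KNn/d)\|y\|^2$.

## C Appendix: Theoretical Analysis

### C.1 Proof of Theorem 5.1 and Corollary 5.2

We choose $\delta$ after $\tau$, $\rho$, $M$ and the ignition sequence. The constant in the batch size is chosen last. Work on the event of Lemma 4.4.

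**[Validity of the moves]** We show by induction that, before each move,
$$\|d\|_\infty\le1,\qquad\|u\|_\infty\le\rho|a|/8,\qquad|a|\ge8\sigma/\rho,\tag{6}$$
with $\sigma$ replaced by $1$ while $x=0$. Lemmas 4.4 and 4.5 give this after ignition, for small $\delta$. Under (6),
$$\|b\|_\infty+\|\zeta\|_\infty\le\|xGh-y\|_\infty+1+2\|u\|_\infty+(x'-x)R\le\rho|a| .$$
Indeed, the last term vanishes except in line 4, where it is at most $A\le\rho|a|/8$. So (P1)–(P3) apply, and $\|\tilde r_k\|_\infty\le2|a|$. For $\delta\le c_1\rho/16$, the new error satisfies
$$\|u_k\|_\infty\le2\delta|a|\le\rho|a'|/8 .$$

A walk plus one move changes $|a|$ by a factor between $\Lambda^{-1}$ and $\Lambda$. After line 4 we have $|a|\ge MA$. Throughout line 5 we then have $|a|\ge MA/\Lambda$, and throughout the next line 3 we have $|a|\ge MA/\Lambda^2\ge8\sigma/\rho$. The stay in line 7 ends with $M\sigma/\Lambda\le|a|\le M\sigma$. The final walk and the first move of line 8 therefore keep
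$$8\sigma/\rho\le|a|\le C\sigma .$$

The same factors show that $|a|\le CA$ at all times. By (P3), the first growth phase and the final cooling phase are geometric, and they last $O(\log(2A))$ moves. The remaining part of each of the $\lceil R/A\rceil$ cycles lasts $O(1)$ moves. So there are $O(\ell+R/A)\le C'/\alpha$ moves, and
$$\sum_k\|\tilde r_k\|_\infty\le CR .$$
These bounds also hold for every initial segment of the run, with constants independent of $\delta$. Lemma 4.4 now gives
$$\|d\|_\infty+\|r_k-\tilde r_k\|\le C\delta\alpha R=C\delta\epsilon.\tag{7}$$
For small $\delta$, this closes the induction and gives $\|r_k\|\le CA$.

**[Error before the ending]** Let the first move of line 8 be iteration $k$, leading to $(a',s')$. Given the past, $\mathbb E\|\xi_k\|^2\le\eta^2\|\tilde r_k\|_\infty^2/B$. By Markov's inequality, $\|\xi_k\|\le C\sigma/\sqrt B$ except with probability $0.001$. Combining (5), (7) and Lemma 4.4,
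$$r_{k+1}=a'p_{s'}+Gh-y+\Delta,\qquad\|\Delta\|\le C\delta\epsilon+C\sigma/\sqrt B,\qquad|a'|\le C\sigma.\tag{8}$$

**[Ending (a)]** A uniform batch gives $r_{i+1}=(I-\eta G)r_i+f_\xi$, where $\xi$ is conditionally centered and $\mathbb E[\|\xi\|^2\mid r_i]\le\eta^2\|r_i\|^2/B$. Since $\|I-\eta G\|\le1$,
$$\mathbb E\big[\|r_{i+1}\|^2\mid\text{past}\big]\le(1+\eta^2/B)\|r_i\|^2.\tag{9}$$
Here $s'=0$ and $Gp_0=\beta p_0$. After $j\le B$ uniform iterations,
$$f_K-\Gamma^j(Gh)=a'(1-\eta\beta)^jp_0+(I-\eta G)^j\Delta+\Xi,$$
where $\Xi$ is the propagated noise. Orthogonality of martingale increments and (9) give $\mathbb E\|\Xi\|^2\le Cj\sigma^2/B$.

Since $2\kappa_0\le\eta\beta\le2-\gamma$, the first term has norm at most $\epsilon/3$ for $j=\lceil C\ell\rceil$. By (8), the second has norm at most $\epsilon/3$ when $\delta$ is small and the batch constant is large. The third has norm at most $\epsilon/3$ except with probability $0.001$, by Markov's inequality.

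Finally, $(1+\eta^2/B)^{-i}\|r_i\|^2$ is a nonnegative supermartingale during this phase. Its maximal inequality gives $\|r_i\|\le C\sigma$ throughout, except with probability $0.001$.

**[Ending (b)]** Take $\tau\le1-\eta\beta$. Then $\eta\lambda_0\le1-\tau$ and $\eta\lambda_{s_*}=1+\tau$. By (P1), we may move from $s_*$ to any $s'\in[0,s_*]$. The resulting amplitude $a'(s')$ is nonzero and continuous in $s'$.

Define a second move by applying (2) to the ideal residual $a'(s')p_{s'}+Gh-y$, staying at $s'$ with $\zeta=0$. It is admissible, because $\|Gh-y\|_\infty\le\sigma\le\rho|a'|$. Its output amplitude $a''(s')$ is continuous, and
$$a''(s')/a'(s')=1-\eta\lambda_{s'}+O(\rho).$$
For $\rho$ small relative to $\tau$, this ratio is positive at $0$ and negative at $s_*$. Choose $s'$ with $a''(s')=0$, and perform both moves.

By (3), the second density $w$ maps the ideal residual exactly to $Gh-y$. Hence
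$$f_K-Gh=\Delta-\eta G(w\Delta)+f_\xi,\qquad\mathbb E\|\xi\|^2\le C\sigma^2/B .$$
As $w\le1/q$, equation (8) and Markov's inequality give $\|f_K-Gh\|\le\epsilon$ except with probability $0.001$. For either ending, the failure probabilities sum to less than $0.01$. ∎

**[Proof of Corollary 5.2]** Write $\Gamma^k0=Gh_k$, where $h_k=\eta\sum_{i<k}(y-\Gamma^i0)$. Then $\|h_k\|\le\eta k$ and $\|Gh_k\|\le2$. The parameter $\vartheta=\int h_k\phi$ satisfies $\|\vartheta\|^2=\langle h_k,Gh_k\rangle\le2\eta k$. For $k\le t$, Cauchy–Schwarz gives
$$\|Gh_k\|_\infty^2\le D(1/t)\,\langle\vartheta,(H+1/t)\vartheta\rangle\le(4+2\eta)D(1/t)\le Ct .$$
Since $D(1/t)\ge\kappa_0/2$, the target $h=h_t$ has $\sigma^2\le CD(1/t)$, and we may take $R=Ct^{3/2}$. Also $D(\epsilon/R)\le CD(t^{-3/2})/\epsilon$.

Apply Theorem 5.1(a) with $A=2R$. This gives $e(f_K)\le U(t+j)+\epsilon\le U(t)+\epsilon$. To make the horizon deterministic, lengthen the uniform phase. It still has $O(\ell)$ iterations, so its analysis holds after enlarging $C_2$. ∎

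### C.2 Ancillary Lemmas

**Proof of Lemma 4.1.** The operator $F\mapsto G(w_sF)$ is positive semidefinite on $L^2(w_s\nu)$ and has the same nonzero spectrum as $H_s$. Testing $F=1$ gives $\lambda_s\ge\kappa_0$, and $\|\phi\|\le1$ gives $\lambda_s\le1$.

Let $F$ be a unit function orthogonal to $1$ in this space. With integrals against $w_s\nu$,
$$\iint\kappa\,F\otimes F=\iint(\kappa-\kappa_0)F\otimes F\le(1-\kappa_0)\iint\kappa\,|F|\otimes|F|\le(1-\kappa_0)\lambda_s .$$
The min–max principle gives the spectral gap.

Replacing a function by its absolute value cannot decrease its Rayleigh quotient. We may therefore take $g_s\ge0$ almost everywhere. The eigenvalue equation reads $v_s=\int g_s\phi$. It implies $Gg_s=p_s$ and $\int g_s\ge\|v_s\|=1$, and hence $\kappa_0\le p_s\le1$ everywhere.

Since $\|H_1-H_0\|\le1$, the function $\lambda_s$ is 1-Lipschitz, and $\|(\lambda_s-H_s)v_{s'}\|\le2|s-s'|$. By the gap, the component of $v_{s'}$ orthogonal to $v_s$ has norm at most $2|s-s'|/\kappa_0^2$. Also $\langle v_s,v_{s'}\rangle=\int g_sp_{s'}>0$. Thus $\|p_s-p_{s'}\|_\infty\le\|v_s-v_{s'}\|\le C|s-s'|$, which gives the bound for $g_s$. ∎

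**Proof of Lemma 4.2.** Write $w=w_s+\omega$, and put
$$V=\sum_{i=1}^n\omega(z_i)-(n-1)\,\mathbb E[\omega(z_1)\mid S].$$
Conditional independence gives $\mathbb E[V\mid z_i]=\omega(z_i)$. So $W=W_s+V$ has mean one and induces $w$.

We have $|V|\le2nc_0$ and $4nc_0\le W_s\le1/q-4nc_0$. Hence $0\le W\le1/q'$, where $1/q'=1/q-2nc_0$.

Accept each candidate independently with probability $q'W$, and keep the first $B$ accepted. Given the acceptance pattern, the accepted tasks are i.i.d. from $W\mathcal P$. Their number is binomial with mean $(q'/q)B$, so the Chernoff bound applies. ∎

**Proof of Lemma 4.3.** By homogeneity, take $a=1$. Then $r\ge\kappa_0/2$ and $1/r=1/p_s+O(\rho)$. Moreover, $\int g_s/p_s=1/\lambda_s$ and $1\le\int g_{s'}/p_s\le C$. With $\chi=(\lambda_s\int g_{s'}/p_s)^{-1}$,
$$a'=\frac{\int(g_s+\zeta)/r-\eta}{\int g_{s'}/r}=(1-\eta\lambda_s)\chi+O(\rho).$$
Substituting into (2) gives
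$$w=\frac{w_s}{\eta\lambda_s}+\Big(1-\frac1{\eta\lambda_s}\Big)\frac{\chi\lambda_sg_{s'}}{p_s}+O(\rho).$$
By Lemma 4.1, $\chi\lambda_sg_{s'}/p_s=w_s+O(|s-s'|)$, which proves the claim. ∎

**Proof of Lemma 4.4.** Write $D=D(\alpha)\in[\kappa_0/2,1/\alpha]$ and $m_k=\|\tilde r_k\|_\infty$. Condition on the past and on successful selection.

For fixed $z$, the value $\hat u_k(z)$ is an average of $B$ centered i.i.d. variables bounded by $2\eta m_kD$. By Jensen's inequality within each task, their variance is at most
$$\frac{\eta^2m_k^2}{q}\big\langle\phi(z),(H+\alpha)^{-1}H(H+\alpha)^{-1}\phi(z)\big\rangle\le\frac{\eta^2m_k^2D}{q}.$$
Bernstein's inequality and Fubini's theorem give $\mathbb E\nu(Z_k)\le\pi_0:=2\exp(-c\delta^2B/D)$.

Exclude three events: a selection fails; some $\nu(Z_k)$ exceeds $(\delta\alpha^2/(2\eta))^2$; or a later pool contains an example in some $Z_k$. Their total probability is at most
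$$C\alpha^{-1}\exp(-cB)+C(\delta^{-2}\alpha^{-5}+\alpha^{-2}B)\pi_0 .$$
Since $B\le\alpha^{-1}(B/D)$, this is below $0.005$ once $B/D\ge C\log(1/\alpha)$.

Outside these events,
$$\|\hat u_k\mathbf 1_{Z_k}\|\le2\eta m_kD\sqrt{\nu(Z_k)}\le\alpha\delta m_k,$$
so $\|d_k\|_\infty\le2\alpha\delta m_k$. The second bound follows from
$$f_{\xi_k}=G\hat u_k+\alpha\hat u_k=Gu_k+d_k+\alpha\hat u_k\mathbf 1_{Z_k}.$$
Each batch avoids all earlier sets $Z_i$. Induction using (1) and (4) therefore shows that $r_k$ and $\tilde r_k$ agree on the batch, and that $r_{k+1}-\tilde r_{k+1}=\alpha\sum_{i\le k}\hat u_i\mathbf 1_{Z_i}$. This gives the last bound. ∎

**Proof of Lemma 4.5.** Drop the subscript $s_+$ from $w,p,g,\lambda$. Use the density $w+\omega$ once, and then use $w$ for $m$ iterations. We first consider the noise-free residuals $r_k^\circ$.

Let $X=py$, $\bar X=\int wX$ and $Y=\operatorname{sign}(X-\bar X)$. Choose
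$$\omega=\pm\tfrac12c_0q\,w\,\Big(Y-\int wY\Big),$$
with the sign of $\bar X$ (either sign if $\bar X=0$). Then $w+\omega$ is admissible.

Decompose $r_1^\circ=a_1p+r^\perp$ orthogonally in $L^2(w\nu)$. Since $\int wp^2=\lambda$ and $G(wp)=\lambda p$,
$$a_1=(\eta-1/\lambda)\bar X\pm\tfrac12\eta c_0q\int w|X-\bar X| .$$
As $\eta-1/\lambda\ge1$, we obtain $C\ge|a_1|\ge c\int w|X|\ge c\|y\|^2$.

Let $TF=F-\eta G(wF)$. Then $Tp=-(1+\gamma)p$. Because $(1-\kappa_0)(2+\gamma)\le2$, the map $T$ is nonexpansive on the orthogonal complement of $p$ in $L^2(w\nu)$. Using $\|G(wF)\|_\infty\le\|F\|_{L^2(w\nu)}$, we get $\|T^ir^\perp\|_\infty\le C(1+i)$. Summing the updates yields
$$r^\circ_{m+1}=-y+G(ag+u^\circ),\qquad a=a_1(-1-\gamma)^m,$$
$$u^\circ=\eta(w+\omega)y-a_1g-\eta w\sum_{i<m}T^ir^\perp,\qquad\|u^\circ\|_\infty\le Cm^2 .$$
Fix a constant $m$ for which $|a|\ge8/\rho$ and $\|u^\circ\|_\infty\le\rho|a|/16$.

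In the noisy recursion (4), each perturbation has supremum norm at most $4\delta\|\tilde r_k\|_\infty$. Over this constant number of iterations, $\|\tilde r_k-r_k^\circ\|_\infty\le C\delta$. Writing $w^{(k)}$ for the densities used, (5) holds with
$$u=u^\circ+\sum_{k\le m}\big(u_k-\eta w^{(k)}(\tilde r_k-r_k^\circ)\big)=u^\circ+O(\delta).$$
For small $\delta$, this has supremum norm at most $\rho|a|/8$. ∎

**Lemma C.1.** *Let $X_1,\dots,X_N$ be i.i.d. in the unit ball of a separable Hilbert space. With probability at least $1-\pi_0$, simultaneously for all unit $v$,*
$$\Big|\max_{|\Omega|=B}\frac1B\sum_{i\in\Omega}\langle v,X_i\rangle-\sup_{\substack{0\le W\le1/q\\\mathbb EW=1}}\mathbb E[W\langle v,X_1\rangle]\Big|\le\frac{8+\sqrt{2\log(1/\pi_0)}}{q\sqrt N}.$$

**Proof.** The two terms are upper-tail means. By the variational formula of [18], they equal
$$\min_{|a|\le1}\big\{a+q^{-1}\mathbb E(\langle v,X\rangle-a)_+\big\}$$
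under the empirical and true laws, respectively. Symmetrization and the contraction inequality bound the expected uniform deviation over $(v,a)$ by
$$\frac4{qN}\,\mathbb E\Big(\Big\|\sum_i\varepsilon_iX_i\Big\|+\Big|\sum_i\varepsilon_i\Big|\Big)\le\frac8{q\sqrt N},$$
where the $\varepsilon_i$ are independent random signs. Changing one sample changes the deviation by at most $2/(qN)$. McDiarmid's inequality completes the proof. ∎

### C.3 Lower Bounds for Uniform, Greedy and Hindsight Schedules

**[A test function]** The error bounds are trivial if $U(t)=0$. Otherwise, let $\psi=(I-\eta G)^{2t}\bar y/U(t)$. Then $\|\psi\|\le1$, $\langle\psi,\bar y\rangle=U(t)$, and
$$\eta\|G\psi\|\le\max_{0\le x\le\eta\beta}x|1-x|^t\le\frac2{(2-\eta\beta)t}.$$
For a set of tasks $\Omega$, write $\langle F,F'\rangle_\Omega=\frac1{Bn}\sum_{z\in\Omega}F(z)F'(z)$. Since $e(f_K)\ge\langle\psi,\bar y-f_K\rangle$, equation (1) gives
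$$U(t)-e(f_K)\le\langle\psi,f_K\rangle=-\eta\sum_{k<K}\langle r_k,G\psi\rangle_{\Omega_k}.\tag{10}$$

**[Proof of Theorem 5.4]** For (a), bound each batch sum in (10) by the sum of absolute values over the whole pool. That pool is independent of $r_k$ and of the event $\{K>k\}$. The conditional expectation of the pool sum is thus at most $\|r_k\|\|G\psi\|/q$. Summing over $k$ proves (a).

For (b), the greedy batch is at least as good as the first $B$ tasks of the pool. So (9) holds for both schedulers, and $\mathbb E\|r_k\|^2\le\exp(\eta^2)$ for $k\le B$.

For (c), the sum of $\|G\psi\|_\Omega^2$ over the $K$ whole pools has mean $K\|G\psi\|^2/q$. Apply Markov's inequality to this sum and Cauchy–Schwarz to (10). With probability at least $0.995$, for every schedule and every $K'\le K$,
$$U(t)-e(f_{K'})\le\frac{C\sqrt K}t\Big(\sum_{k<K'}\|r_k\|_{\Omega_k}^2\Big)^{1/2}.\tag{11}$$
By (1), $\|r_k\|_\infty\le1+\|\theta_k\|\le(1+\eta)^k$. This proves (c). ∎

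**[Proof of Theorem 5.3]** Put $\gamma'=(2-\eta\beta_q)/2$. Apply Lemma C.1 to the operators $H_{\mathcal T}$ in Hilbert–Schmidt norm, with test vectors $v\otimes v$ and $\pi_0=1/(200K)$. With probability at least $0.995$, the Hessian $\hat H$ of every batch in every pool satisfies $\eta\|\hat H\|\le2-\gamma'$.

On this event, for every schedule,
$$\begin{aligned}\|\theta_{k+1}\|^2-\|\theta_k\|^2&\le-2\eta\langle r_k,r_k+y\rangle_{\Omega_k}+\eta(2-\gamma')\|r_k\|_{\Omega_k}^2\\&\le-\tfrac12\eta\gamma'\|r_k\|^2_{\Omega_k}+2\eta/\gamma' .\end{aligned}$$
Summing gives $\sum_{k<K'}\|r_k\|_{\Omega_k}^2\le4K/\gamma'^2$. Inserting this into (11) proves the error bound.

If $y=f_{\theta^*}$, each update multiplies $\theta_k-\theta^*$ by $I-\eta\hat H$, which has norm at most one. ∎

**[Proof of Corollary 5.5]** Use $\psi=y/\|y\|$ in the arguments above. This replaces $U(t)$ by $\|y\|$ and $1/t$ by $\mu$. Item 1 then follows from Theorem 5.3, since $D(\mu)\ge\kappa_0/2$.

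For the lower bound in item 2, stop the scheduler at success, at the first violation of the cap, or at time $K$. Theorem 5.4(a) gives $0.9/4\le C\mu AK$. Theorem 5.4(c) gives $K\ge c\log(1/\mu)$.

For the upper bound, apply Theorem 5.1(a) with $h=y/\mu$, $R=1/\mu$, $\epsilon=1/4$ and amplitude parameter $\min\{cA,2R\}$. Here $\sigma\le2$ and $\Gamma y=y$.

For item 3, take the amplitude parameter $2R$ and lengthen the uniform phase to a fixed horizon $K=\Theta(\log(1/\mu))\le B$. With probability at least $0.99$, some point of $\mathcal W_K$ has error at most $1/4$. By Theorem 5.4(b) and Markov's inequality, each of the two schedulers has error at least $0.45$ except with probability $O(\mu K)$. Its regret is then at least $(0.45^2-0.25^2)/2>1/16$. ∎

### C.4 Proof of Proposition 5.6

Associate with each task the pair $X_{\mathcal T}=\big(H_{\mathcal T},\frac1n\sum_iy(z_i)\phi(z_i)\big)$. In the product Hilbert space it has norm at most $\sqrt2$. The update (1) depends on a batch only through its average pair.

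Let $\varepsilon=C\sqrt{\log(2K)/B}$. Lemma C.1 controls the support function of the convex hull of each pool's batch averages. With probability at least $0.99$, these $K$ hulls are therefore within Hausdorff distance $\varepsilon$ of one another. By Chebyshev's inequality, we may also require on this event that the first pool's mean is within $\varepsilon$ of $\mathbb EX_{\mathcal T}$.

A point of a hull has the form $\frac1B\sum_ix_iX_i$, with $x_i\in[0,1]$ and $\sum_ix_i=B$. Round the $x_i$ independently, then add or remove tasks to restore the cardinality. The expected displacement is at most $2\sqrt{2/B}$. Hence every batch of one pool can be matched within $C\varepsilon$ by a batch of any other pool.

The scheduler searches all sequences of $K$ batches from the first pool, and picks one that minimizes the final empirical loss on that pool. At iteration $k$, it selects the available batch closest to the planned one.

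All iterates have norm at most $(1+\eta)^K$. Matching batches thus changes the final parameter and its loss by at most $C^K\varepsilon$. On the same ball, the empirical and true losses differ by a term independent of $\theta$, plus at most $C^K\varepsilon$. The best schedule in hindsight can itself be matched inside the first pool. Together, these comparisons bound the regret by $C^K/\sqrt B$, after enlarging $C$.

For the last claim, choose $C_3$ so that the regret is at most $\epsilon^2/2$. With Corollary 5.2, this gives $e(f_K)^2\le(U(t)+\epsilon)^2+\epsilon^2$. ∎
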